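# Understanding the Weights of Deep Sigmoid Networks: Two Hidden Layers Need Towers of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

How large must the weights of a neural network be in order to compute a Boolean function that its architecture can compute? On $n$ inputs, weights of size $2^{O(n\log n)}$ suffice for a threshold gate and for a sigmoid network with one hidden layer of fixed width. The question has been open for deeper networks. We show that no elementary bound exists. Fix any fully connected architecture with at least two hidden layers, the first two of width at least two. Then some Boolean function is computed by this architecture, but only with a weight as large as a tower of exponentials of height $\Omega(n)$. No margin is assumed, and the result covers the logistic, tanh, softplus, ELU, SiLU and GELU activations. The hard function records finitely many signs of a limit of networks at infinite weights. The lower bound uses o-minimality to show that every network with these signs reproduces the exponential growth of that limit.

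## 1 Introduction

Weight bounds connect what a network can represent with what a computer can store. A threshold gate on $n$ Boolean inputs never needs integer weights above $2^{O(n\log n)}$ (Muroga et al., 1961), and this is tight (Håstad, 1994). Li, Reichman, Williams and Wu (2026) point out that the lack of such bounds for sigmoid networks limits the use of known lower bound techniques. They prove that a sigmoid circuit with one hidden layer and $s$ gates can keep its architecture and its Boolean function with weights at most $2^{O(sn\log(sn))}$. To our knowledge, no such bound, and no obstruction to one, was known beyond one hidden layer.

In this paper we show that a second hidden layer rules out every bound given by a fixed number of exponentials. This already happens with four hidden neurons.

Our starting point is the analysis of physics-informed networks by Wang, Zhao, Gao and Yu (2024). They observe that sigmoid networks of fixed size converge to new functions as their weights diverge, and that exponential saturation keeps these limits out of reach at machine precision. We apply this idea to finite classification problems. In Section 3 we choose a limit function whose decision boundary contains an exponential curve, and we record finitely many of its signs. Finite weights reproduce these signs, so the question becomes how far towards infinity they must go.

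The difficulty is that a fully connected network might produce the same signs in an unrelated way. Section 4 handles all networks at once, without identifying any neuron. The signs force a curve of bounded complexity on which translating one coordinate doubles another. This relation is tested at finitely many points, and o-minimality propagates it along whole arcs.

Our contributions are the following:

- We prove a tower lower bound on the weights, with Boolean inputs and binary labels, for every fixed fully connected architecture whose first two hidden layers have width at least two. For sigmoid networks this is the smallest possible depth.
- We give a method for passing from finitely many signs to exponential growth, using only general finiteness properties of the network.
- We obtain training sets of polynomial size on which the infimum of the loss is zero, although fitting the labels takes non-elementary word length and non-elementary gradient flow time.

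## 2 Related Work

**Weight bounds and the complexity of training.** The closest result is the upper bound of Li et al. (2026, Theorem 1.5) quoted above. Maass (1997) treats piecewise polynomial activations. Training with linear or ReLU neurons is $\exists\mathbb R$-complete (Abrahamsen et al., 2021; Bertschinger et al., 2023). Hankala et al. (2023) encode the existential theory of the real exponential field in sigmoid training. Their encoding can express $x_{i+1}=e^{x_i}$, and hence towers. It uses real targets, identity neurons and a wiring that grows with the formula. Here the hidden layers are fixed and fully connected, and only signs on Boolean inputs are prescribed.

**Limits of networks and tame geometry.** Non-closedness and diverging weights are studied by Petersen et al. (2021), Wang et al. (2024) and Kranz et al. (2025). O-minimality entered the study of sigmoid networks with Macintyre and Sontag (1993). Several of our ingredients have precedents. Using a sigmoid as an approximate identity is classical (Koiran and Sontag, 1997). Sign data force doubly exponential coordinates for planar order types (Goodman et al., 1989). Conjugating a map to its double is the source of towers in the Baumslag–Gersten group. Lemma 3 is a covering bound of Vitushkin type (Yomdin and Comte, 2004).

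## 3 The Construction of a Hard Function from Limits of Networks

### 3.1 Problem formulation

Fix an activation $\sigma$ and hidden widths $p_1,\dots,p_\ell$, and put $p=p_1$. Networks are fully connected and have an affine scalar output. We write a network on $n$ inputs as
$$F(x)=\Phi\Big(\sum_j x_jA_j\Big).$$
The vectors $A_j\in\mathbb R^p$ are the columns of the first weight matrix, and $\Phi$ is the rest of the network, starting with the first biases. The family $\mathcal F$ of all such $\Phi$ does not depend on $n$ and is closed under scalar multiplication.

Throughout, $\|\cdot\|$ is the maximum norm, $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$. Constants, including those implied by $O(\cdot)$, depend only on $\sigma$ and the widths. Let $\mathbb R_{\rm an}$ be the o-minimal structure generated by analytic functions restricted to compact boxes. We assume:

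- **(A1)** $\sigma$ is Lipschitz and definable in an o-minimal expansion of the real field.
- **(A2)** $e^t$ is a locally uniform limit of functions $a\sigma(bt+c)+d$.
- **(A3)** The functions $t\mapsto\sigma(a+t)$ on $|t|\le 1/(1+|a|)$, for $a\in\mathbb R$, all belong to one family definable in $\mathbb R_{\rm an}$.

The six activations in the abstract satisfy (A1) by Wilkie (1996, 1999).

For (A2), let $\tau\to\infty$ in $\sigma(t-\tau)/\sigma(-\tau)$ for the logistic function, softplus and SiLU. Use $e^\tau(\sigma(t-\tau)+1)$ for ELU and $\sigma(t/\tau-\tau)/\sigma(-\tau)$ for GELU. The function tanh is an affine rescaling of the logistic function.

For (A3), the logistic function, tanh, ELU and SiLU are semialgebraic in $a,t,e^a,e^t$. Here $e^a$ can be treated as a free parameter, and $|t|\le1$. Softplus has the form $B+\ln(1+\lambda(e^t-1))$ with $\lambda\in[0,1]$. GELU has the form $(a+t)\big(B+B't\int_0^1e^{-atv-t^2v^2/2}\,dv\big)$ with $|at|\le1$.

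**Theorem 1.** *Let $\sigma$ satisfy (A1)–(A3), and let $\ell,p_1,p_2\ge2$. There are constants $c>0$ and $k_0$ such that, for all large $n$, some network $F^*$ with these widths is nonzero on $\{0,1\}^n$ and has the following property. If a network $F$ with these widths satisfies $F(x)F^*(x)>0$ for all $x\in\{0,1\}^n$ of Hamming weight at most $k_0$, then a weight or bias of a hidden neuron of $F$ has absolute value at least $\operatorname{tow}(\lfloor cn\rfloor)$.*

We call $F^*$ the teacher and $F$ the student. The student's output layer is unrestricted. A sigmoid output gate with an arbitrary threshold and no separation, as in Li et al. (2026), is therefore covered too. The proof is completed in Section 4.3.

### 3.2 Limit networks that contain an exponential curve

For a positive integer $L$, put $\delta=(\ln2)/L$ and $h(s)=\delta^{-1}\ln(\exp(\delta e^{\delta s})-1)$. Then $h(s)-2^{s/L}\to0$ as $s\to\infty$. The *tests* are the following functions of $\xi\in\mathbb R^p$:
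$$\xi_1,\ \dots,\ \xi_p,\qquad \xi_2-\xi_1,\qquad \xi_2-h(\xi_1).$$
Set $\varepsilon_T=-1$ for the test $T=\xi_1$ and $\varepsilon_T=1$ for the others. One network can perform all tests, each in a different region of space.

**Lemma 2.** *For every finite $Y\subset\mathbb R^p$ there are a network $\Phi^*:\mathbb R^p\to\mathbb R$ with the given hidden widths and vectors $c_T$ such that*
$$\operatorname{sgn}\Phi^*(\xi+c_T)=\varepsilon_T\operatorname{sgn}T(\xi)$$
*for every test $T$ and every $\xi\in Y$ with $T(\xi)\ne0$.*

*Proof.* Use the linear coordinates $y_1=\delta\xi_1$, $y_2=\delta\xi_2$ and $y_k=\delta(\xi_2-\xi_k)$ for $k\ge3$. Put $g(t)=\exp(e^t)-1$ and
$$\Psi_\tau(y)=e^{y_2}-g(y_1)-e^{-2\tau}-\sum_{k\ge3}e^{y_k}.$$
Shift $y$, multiply $\Psi_\tau$ by a positive factor, and let $\tau\to\infty$:

| Test | Shift of $y$ | Factor | Limit |
|---|---|---|---|
| $\xi_1$ | $(\ln\tau,\tau,0,\dots,0)$ | $e^{-\tau}$ | $e^{y_2}$ if $y_1<0$; $-\infty$ if $y_1>0$ |
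| $\xi_2$ | $(-3\tau,-2\tau,-3\tau,\dots,-3\tau)$ | $e^{2\tau}$ | $e^{y_2}-1$ |
| $\xi_k$, $k\ge3$ | $\tau(e_2+e_k)$ | $e^{-\tau}$ | $e^{y_2}-e^{y_k}$ |
| $\xi_2-\xi_1$ | $(-\tau,-\tau,-2\tau,\dots,-2\tau)$ | $e^{\tau}$ | $e^{y_2}-e^{y_1}$ |
| $\xi_2-h(\xi_1)$ | $(\ln\delta,0,-\tau,\dots,-\tau)$ | $1$ | $e^{y_2}-g(y_1+\ln\delta)$ |

Each limit has the required sign. Since $Y$ is finite, one large $\tau$ works for all tests.

It remains to approximate $\Psi_\tau$ by a network. By (A2), a neuron followed by an affine map approximates $e^t$ locally uniformly. It also approximates $t=\lim_{\lambda\to0}(e^{\lambda t}-1)/\lambda$. The affine map can be absorbed into the next layer.

Let the first layer approximate $e^{y_1},\dots,e^{y_p}$. Let two neurons of the second layer approximate $\exp(e^{y_1})$ and $e^{y_2}-\sum_{k\ge3}e^{y_k}$. In each later layer, let one neuron pass on the resulting approximation of $\Psi_\tau$. Give unused neurons zero outgoing weights. These networks converge to $\Psi_\tau$ locally uniformly, so one of them has the finitely many required signs. ∎

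### 3.3 Finiteness properties of the architecture

Unless another structure is named, "definable" refers to the structure in (A1). We use four standard facts. The first three follow from cell decomposition, the monotonicity theorem and the fibre dimension formula (van den Dries, 1998, Chapters 3 and 4). For the fourth see Basu (2010) or Aschenbrenner et al. (2016).

- **(O1)** The members of a definable family have boundedly many connected components.
- **(O2)** For a definable map $\mathbb R^d\to\mathbb R^{d-1}$, the values whose fibres have dimension at most one are dense.
- **(O3)** In a definable family, each member of dimension at most one is a union of boundedly many arcs on which every coordinate is weakly monotone. These arcs belong to one definable family. An *arc* is a point or a set homeomorphic to an interval.
- **(O4)** Any $N\ge1$ members of a definable family of subsets of $\mathbb R^d$ produce at most $CN^d$ membership patterns, where $C$ depends only on the family.

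**Lemma 3.** *There is an integer constant $C_0\ge1$ with the following property. Let $U=\{y:\Phi(Hy+o)\ge1\}$, where $\Phi\in\mathcal F$, $H\in\mathbb R^{p\times p}$ and $o\in\mathbb R^p$. In any $K\times\dots\times K$ grid of closed unit cubes, at most $C_0K^{p-1}$ cubes meet both $U$ and its complement.*

*Proof.* In such a cube, take a face of least dimension that meets both sets, and let $E$ be its affine hull. If the face is an edge, it contains an endpoint of a component of $U\cap E$.

Otherwise its dimension is at least two. Each of its facets lies in one of the two sets, and adjacent facets intersect, so its whole relative boundary lies in one set. Its relative interior then contains a component of $U\cap E$ or of $E\setminus U$.

By (O1), each $E$ contains $O(1)$ such faces. There are $O(K^{p-1})$ choices of $E$, and each face belongs to at most $2^p$ cubes. ∎

Fix $K=4C_0$, and let $\operatorname{clip}$ denote truncation to $[-1,1]$. An *average* is a function of the form
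$$G(y)=K^{-p}\sum_{\nu\in\{0,\dots,K-1\}^p}\operatorname{clip}\Phi\big(H(y+\nu)+o\big),\qquad\Phi\in\mathcal F.\tag{1}$$

Write points of $(\mathbb R^p)^3$ as $q=(q^1,q^2,q^3)$. A *trace* is a set of dimension at most one defined by $3p-1$ equations $G_k(\pi_kq)=\gamma_k$. Here each $G_k$ is an average, $\gamma_k\in\mathbb R$, and $\pi_kq$ is one of $q^1,\ q^2,\ q^3,\ q^1+q^2,\ q^2+q^3$.

Traces form a definable family. Write $Hq=(Hq^1,Hq^2,Hq^3)$, and apply (O3) to the images of traces under $q\mapsto(q,Hq)$. We obtain an integer constant $J\ge1$ such that, for every $H$, every trace is a union of at most $J$ arcs on which all coordinates of $q$ and $Hq$ are monotone. Set
$$\rho=4(K+1),\qquad L=4\rho,\qquad D=JL+2\rho,\qquad R=6D,\qquad S=2^{J+1}+2pR.$$
Two further constants, $b$ and $M$, are chosen in Lemma 4.

### 3.4 The hard function

Choose $\alpha_1$ so large that all $s\ge\alpha_1-R$ satisfy
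$$|h(s)-2^{s/L}|\le1,\qquad 2^{s/L}\ge s+3R,\qquad 2^{s/L}(1-2^{-1/L})>\rho+1.\tag{2}$$
Put $\alpha_{i+1}=2^{\alpha_i/L}$. For an integer $m$, introduce *names* $\eta_l,z_i,w_i$ with teacher vectors
$$\eta_l^*=e_l\quad(l\le p),\qquad z_i^*=\alpha_ie_1\quad(i\le m),\qquad w_i^*=\alpha_{i+1}e_2\quad(i<m).$$
Each name $v$ receives $M$ input variables, called its *copies*, all with teacher vector $v^*$.

The remaining input variables are *markers*. A marker is a pair $(T,r)$ consisting of a test and a vector, and its teacher vector is $c_T+r$. With $\mathbf 1=(1,\dots,1)$, we include:

1. $(\xi_k,\,-v^*-(\theta-\frac12)e_k)$ for $k\le p$, $\theta\in\{1,\dots,2b\}$, and $v^*$ equal to $0$ or to any $z_i^*$ or $w_i^*$;
2. $(T,-R\mathbf 1)$ for every test $T$;
3. $(\xi_1,\,r_i-R\mathbf 1)$ for $i\le m$, where $r_i=-(\alpha_i+R+1)e_1$.

There are $O(m)$ variables. Given $n$, take $m=\Theta(n)$ and pad with variables whose teacher vector is zero.

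Apply Lemma 2 to the finite set of all $\xi+r$, where $\xi$ is the teacher sum of a set of copies and $r$ comes from a marker. Let $F^*(x)$ be $\Phi^*$ evaluated at the sum of the teacher vectors of the active variables. If exactly one marker $(T,r)$ is active, the active copies have teacher sum $\xi$, and $T(\xi+r)\ne0$, then
$$\operatorname{sgn}F^*(x)=\varepsilon_T\operatorname{sgn}T(\xi+r).\tag{3}$$
A small change of the output bias preserves (3) and makes $F^*$ nonzero on the cube. We take $k_0=1+\max\{S,(p+1)b\}$.

## 4 The Rigidity of Networks with the Same Signs

Fix a student $F$ as in Theorem 1. Let $W$ be the maximum of $2$ and the absolute values of its hidden weights and biases. Rescale its output so that $|F(x)|\ge1$ on all inputs of Hamming weight at most $k_0$. This does not change $W$.

### 4.1 A lattice inside the first layer

The student need not give equal columns to the copies of a name. We first show that many of these columns are nearly equal. The reason is that the $p$ coordinate tests already use all $p$ dimensions.

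**Lemma 4.** *For suitable constants $b$ and $M$, every name $v$ has a representative column $A_v$, belonging to one of its copies, and a cluster of $S$ copies with the following property. The matrix $H=[A_{\eta_1},\dots,A_{\eta_p}]$ is invertible, and every column $A$ in the cluster of $v$ satisfies*
$$\|H^{-1}(A-A_v)\|\le 1/(2S).$$

*Proof.* Let $C$ be a constant for (O4) that works for halfspaces and translates of the sets $\{\Phi>0\}$, both in $\mathbb R^p$ and on its hyperplanes. Take $b>C(2p+1)^p$.

For each $l$, choose an ordered *block* of $b$ copies of $\eta_l$. Choose the blocks to minimize the volume of the convex hull $Q$ of their columns and the negatives of those columns. For $t\in\{0,\dots,b\}^p$, let $x_t$ be the sum over $l$ of the first $t_l$ columns of block $l$.

By (3), the $2pb$ markers of type 1 with $v^*=0$ give translates of $\{\Phi>0\}$ whose membership pattern at $x_t$ determines $t$. Since $(b+1)^p>C(2pb)^{p-1}$, the points $x_t$ do not lie in a hyperplane. Thus $Q$ has positive volume.

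For the rest of this proof, use an Auerbach basis for the norm with unit ball $Q$. In these coordinates $Q$ contains the unit $\ell_1$ ball and lies in $[-1,1]^p$. In particular, $\|x_t\|\le pb$.

Consider sets $E_0,\dots,E_{b-1}$ of copies outside the blocks, of one of two kinds:

- each $E_g$ is a single copy of the same name $z_i$ or $w_i$;
- each $E_g$ consists of $g$ copies of the same name $\eta_l$.

We claim that their column sums $\Sigma_g$ cannot be pairwise more than $2pb$ apart in one coordinate. Otherwise $b-1$ halfspaces would determine $g$ from $\Sigma_g+x_t$, and $2pb$ markers of type 1 would then determine $t$. This gives $b(b+1)^p$ patterns from at most $(2p+1)b$ sets, contrary to (O4).

By the first case of the claim, each coordinate of the columns of $z_i$ or $w_i$ is covered by $b$ intervals of length $4pb$. These columns therefore lie in $b^p$ cubes of side $4pb$.

Apply the second case to nested sets. Outside the block, fewer than $b$ columns of $\eta_l$ have a given coordinate above $2pb$, and fewer than $b$ have it below $-2pb$. So all but $(2p+1)b$ columns of $\eta_l$ have norm at most $2pb$.

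Given $\epsilon>0$, the pigeonhole principle now provides a constant $M$ such that every name has $\max\{S,b\}$ columns within $\epsilon$ of a representative $A_v$, with $\|A_{\eta_l}\|\le2pb$. Taking $b$ of these columns for each $\eta_l$ gives a competing choice of blocks. By minimality,
$$\frac{2^p}{p!}\le\operatorname{vol}Q\le\operatorname{vol}\big(\operatorname{conv}\{\pm A_{\eta_l}\}+[-\epsilon,\epsilon]^p\big)\le\frac{2^p}{p!}|\det H|+O(\epsilon).$$
For a small constant $\epsilon$, this gives $|\det H|\ge\frac12$. The entries of $H$ are at most $2pb$ in absolute value, so $\|H^{-1}\|=O(1)$, independently of $\epsilon$. Decreasing $\epsilon$ gives the stated inequality, which does not depend on the choice of coordinates. ∎

We return to the original coordinates and write $\hat v=H^{-1}A_v$. For a marker $(T,r-R\mathbf 1)$ of type 2 or 3 with student column $A$, let $G_{T,r}$ be the average (1) formed from $\varepsilon_T\Phi$, $H$ and $o=A+RH\mathbf 1$. Averaging extends the Boolean constraints to real perturbations.

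**Lemma 5.** *Let $\hat y=\sum n_v\hat v$ and $y^*=\sum n_vv^*$, where $v$ ranges over the names $z_i,w_i$ and the $n_v$ are nonnegative integers with sum at most $2^{J+1}$. Let $t\in\mathbb R^p$ satisfy $\|t\|\le R-K$. If $T(y^*+r+t')>0$ for all $t'\in\mathbb Z^p$ with $\|t'-t\|\le K$, then $G_{T,r}(\hat y+t)\ge\frac12$. If all these values are negative, then $G_{T,r}(\hat y+t)\le-\frac12$.*

*Proof.* The two cases are symmetric, so consider the first. Put
$$U=\{y:\varepsilon_T\Phi(Hy+o)\ge1\}.$$
Given $t'$, activate the marker, $n_v$ copies from the cluster of each $v$, and $t'_l+R$ copies from the cluster of each $\eta_l$. This uses at most $S$ copies. By (3) and Lemma 4, $U$ meets the closed unit cube centred at $\hat y+t'$.

Take $t^0\in\mathbb Z^p$ with $\|t^0-t\|\le\frac12$. The $K^p$ cubes centred at $\hat y+t^0+\nu$, for $\nu\in\{0,\dots,K-1\}^p$, all meet $U$. By Lemma 3, at least three quarters of them lie inside $U$. The cube indexed by $\nu$ contains $\hat y+t+\nu$, so the average is at least $\frac34-\frac14$. ∎

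### 4.2 The propagation of growth along a curve

Define the sample points
$$X_{i,j}=(\hat z_i+jLe_1,\ 2^j\hat w_i,\ 2^j\hat z_{i+1}),\qquad1\le i<m,\quad0\le j\le J.$$
Their teacher counterparts lie on the curve $s\mapsto(se_1,2^{s/L}e_2,2^{s/L}e_1)$. The student's points must also lie near a curve.

**Lemma 6.** *One trace $\Lambda$ passes within distance $\rho$ of every $X_{i,j}$. Moreover, $\|\hat z_i-\hat z_{i'}\|>R-K$ whenever $i\ne i'$.*

*Proof.* Around $X_{i,j}$, consider the box of points $q=X_{i,j}+(d,d',d'')$ with $d'_2=0$, with $|d_1|,|d''_1|\le\rho$, and with all other coordinates of $d,d',d''$ at most $K+1$ in absolute value. Pair its $3p-1$ free coordinates with functions of $q$ as follows:

| Coordinate | Function |
|---|---|
| $d_k$, $k\ne1$ | $G_{\xi_k,0}(q^1)$ |
| $d'_k$, $k\ne2$ | $G_{\xi_k,0}(q^2)$ |
| $d''_k$, $k\ne1$ | $G_{\xi_k,0}(q^3)$ |
| $d''_1$ | $G_{\xi_2-\xi_1,0}(q^2+q^3)$ |
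| $d_1$ | $G_{\xi_2-h(\xi_1),0}(q^1+q^2)$ |

We claim that each function is at least $\frac12$ on one face belonging to its coordinate and at most $-\frac12$ on the opposite face. Lemma 5 applies because all perturbations $t$ involved have norm at most $JL+2\rho\le R-K$.

- In the first three rows the test value is $t'_k$, which is within $K$ of $\pm(K+1)$.
- In the fourth row the test value is $t'_2-t'_1$. On the face $d''_1=\pm\rho$ we have $\pm t'_1\ge2K+3$ and $|t'_2|\le2K+1$.
- In the last row put $s=\alpha_i+jL$. The test value is $2^{s/L}+t'_2-h(s+t'_1-jL)$. On the face $d_1=\pm\rho$ we have $\pm(t'_1-jL)\ge1$ and $|t'_2|\le\rho$. By (2), the value is negative on the upper face and positive on the lower face.

This proves the claim. The functions in the table form a continuous definable map $\mathbb R^{3p}\to\mathbb R^{3p-1}$ that does not depend on $i$ or $j$. By (O2), its fibre $\Lambda$ over some point of $(-\frac12,\frac12)^{3p-1}$ has dimension at most one. By the Poincaré–Miranda theorem, $\Lambda$ meets every box.

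For the second assertion, let $i<i'$. Lemma 5 gives $G_{\xi_1,r_i}(\hat z_i+t)\le-\frac12$ whenever $\|t\|\le R-K$. It also gives $G_{\xi_1,r_i}(\hat z_{i'})\ge\frac12$, because $\alpha_{i'}-\alpha_i\ge3R$. ∎

Let $s(q)$ and $u(q)$ be the first coordinates of $q^1$ and $q^3$, and let $a_i$ be the first coordinate of $\hat z_i$. For $1\le k\le J$, call $\tilde q$ a *$k$-successor* of $q$ if
$$\|\tilde q^1-q^1-kLe_1\|\le2\rho,\qquad|u(\tilde q)-2^ku(q)|\le2^{k+1}\rho.\tag{4}$$
Such a step increases $s$ by at least $2\rho$ and changes $q^1$ by at most $D$ in norm.

Split $\Lambda$ into at most $J$ arcs as in Section 3.3. For each $i<m$, choose points of $\Lambda$ within $\rho$ of $X_{i,0},\dots,X_{i,J}$. Two of them, with indices $j<j+k$, lie on the same arc $\Gamma$. Call the first one $P_i$. The second is a $k$-successor of $P_i$. Orient $\Gamma$ so that $s$ is nondecreasing.

The points of $\Gamma$ that have a $k$-successor on $\Gamma$ form a member of a fixed definable family. By (O1), this set has $O(1)$ components, and each is a subarc. The *class* of $i$ consists of $\Gamma$, $j$, $k$ and the component containing $P_i$. There are $O(1)$ classes.

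**Lemma 7.** *Let $i\ne i'$ have the same class, ordered so that $P_{i'}$ does not precede $P_i$. Put $\Delta=a_{i'}-a_i$. There is a chain of $k$-successors $y_0=P_i,y_1,\dots,y_N$ on $\Gamma$, between $P_i$ and $P_{i'}$, such that*
$$1\le\Delta\le(N+2)D.$$
*If also $|a_{i+1}|\ge4D$, then the numbers $v_l=\operatorname{sgn}(a_{i+1})\,u(y_l)-4\rho$ satisfy $v_{l+1}\ge2v_l>0$, and*
$$a_{i'+1}/a_{i+1}\ge\max\{2,\ 2^{\Delta/(2D)}\}.\tag{5}$$

*Proof.* Every point of $\Gamma$ between $P_i$ and $P_{i'}$ has a $k$-successor on $\Gamma$. Take successors repeatedly, starting from $P_i$. Each step increases $s$ by at least $2\rho$, so there is a last point $y_N$ not beyond $P_{i'}$, and its successor $y_{N+1}$ lies beyond $P_{i'}$. Since all coordinates are monotone,
$$2\rho N\le s(P_{i'})-s(P_i)\le\|P_{i'}^1-P_i^1\|\le(N+1)D.$$
By Lemma 6, the norm exceeds $R-K-2\rho\ge5D$, so $N\ge5$. The difference $s(P_{i'})-s(P_i)$ is within $2\rho$ of $\Delta$. Hence $1\le\Delta\le(N+2)D$.

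Now suppose $|a_{i+1}|\ge4D$. Put $\varepsilon=\operatorname{sgn}a_{i+1}$ and $x=2^j|a_{i+1}|\ge24\rho$. Since $|u(P_i)-2^ja_{i+1}|\le\rho$, we have $v_0\ge x-5\rho\ge x/2$. By (4) and induction,
$$v_{l+1}\ge2^kv_l+(2^{k+1}-4)\rho\ge2v_l.$$
In particular, the monotone function $\varepsilon u$ is nondecreasing on $\Gamma$. Therefore
$$\varepsilon2^ja_{i'+1}\ge\varepsilon u(P_{i'})-\rho\ge v_N\ge2^{N-1}x.$$
So $a_{i'+1}/a_{i+1}\ge2^{N-1}$. This implies (5), because $N-1\ge(N+2)/2\ge\Delta/(2D)$. ∎

### 4.3 The cost of approaching infinity

The numbers $a_i$ are measured in the basis $H$, which might be tiny. To bound $W$ without a margin, we must exclude the possibility that all the growth happens at a microscopic scale. Assumption (A3) does this, because at small scales the network belongs to a structure that has no exponential growth.

We use the preparation theorem (Lion and Rolin, 1997; van den Dries and Speissegger, 2002). If $g(\omega,s)$ is definable in $\mathbb R_{\rm an}$ and $s$ is a scalar, then its domain has a finite definable cover such that, on each piece,
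$$g(\omega,s)=a(\omega)\,|s-\theta(\omega)|^\lambda\,V(\omega,s),\qquad|V-1|<\tfrac12,$$
where the rational exponent $\lambda$ depends only on the piece.

**Lemma 8.** *For every family of planar sets definable in $\mathbb R_{\rm an}$ there is a constant $C$ with the following property. If a member with empty interior contains points $(s_l,v_l)$, $0\le l\le N$, with $1\le s_{l+1}-s_l\le D$ and $v_{l+1}\ge2v_l>0$, then $N\le C$.*

*Proof.* By cell decomposition, such a member is covered by boundedly many vertical lines and graphs of functions from fixed definable families. Apply the preparation theorem to these functions. For a constant $C'$, one piece contains at least $N/C'-C'$ of the points with $|s_l-\theta|\ge1$.

If $N$ is large, compare the last and the first of these points. The ratio of their values $v_l$ is at least $2^{N/C'-C'-1}$ and at most $3(1+DN)^{|\lambda|}$. This bounds $N$. ∎

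**Lemma 9.** *In Lemma 7, if $|a_{i+1}|\ge4D$, then $\Delta\le W^{O(1)}$.*

*Proof.* All student columns have norm at most $W$, so $HP_i$ and $HP_{i'}$ have norm $O(W)$. The coordinates of $Hq$ are monotone on $\Gamma$. Between $P_i$ and $P_{i'}$ they therefore have size and total variation $O(W)$.

Fix $q_0$ on this subarc, and consider points $q$ with $\|H(q-q_0)\|\le\kappa$. The equations of $\Lambda$ evaluate $\Phi$ at $O(1)$ points. These points have norm $O(W)$ at $q=q_0$ and move by at most $2\kappa$.

Since $\sigma$ is Lipschitz, every hidden pre-activation has a value $a$ at $q_0$ with $|a|\le W^{O(1)}$, and it changes by at most $W^{O(1)}\kappa$. Take $\kappa=W^{-C}$ with a large constant $C$. Then each change is at most $1/(1+|a|)$.

By (A3), each evaluation of $\Phi$ is now a fixed composition of affine maps and members of one $\mathbb R_{\rm an}$-definable family. It follows that
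$$\big\{(s(q),\ \operatorname{sgn}(a_{i+1})u(q)-4\rho):\ q\in\Lambda,\ \|H(q-q_0)\|\le\kappa\big\}$$
belongs to an $\mathbb R_{\rm an}$-definable family that depends only on $\sigma$ and the widths. The set has empty interior because $\dim\Lambda\le1$.

Cut the subarc into $O(W/\kappa)$ consecutive pieces on which $Hq$ varies by at most $\kappa$. By Lemma 8, each piece contains $O(1)$ points of the chain. Thus $N\le W^{O(1)}$, and $\Delta\le(N+2)D$ finishes the proof. ∎

*Proof of Theorem 1.* By Lemma 7, the values $a_i$ within a class are at least $1$ apart. So only $O(1)$ indices have $|a_i|<4D$.

Consider the indices $2\le i<m$ with $|a_i|,|a_{i+1}|\ge4D$. Group them by the pair consisting of the class of $i-1$ and the class of $i$. Call such an index *good* unless it has the smallest value $a_i$ in its group. All but $O(1)$ of the indices $1,\dots,m$ are good.

Let $i$ be good, and take $i_0$ in its group with $a_{i_0}<a_i$. Apply (5) to $i-1$ and $i_0-1$, in whichever order they occur on their arc. It shows that $a_i$ and $a_{i_0}$ have the same sign and that one is at least twice the other in absolute value. Hence
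$$a_i-a_{i_0}\ge|a_i|/2.$$

Next apply Lemmas 7 and 9 to $i_0$ and $i$. Since $a_{i_0}<a_i$, Lemma 7 shows that $P_{i_0}$ precedes $P_i$. Writing $\beta_i=|a_i|/(4D)$ and using $|a_{i_0+1}|\ge4D$, we obtain
$$\beta_{i+1}\ge2^{\beta_i},\qquad1\le\beta_i\le W^{O(1)}\qquad\text{for every good }i.$$

There is a run of $d=\Omega(m)$ consecutive good indices. Its last index $i$ satisfies $\operatorname{tow}(d-1)\le\beta_i\le W^{O(1)}$. For large $m$ this gives $W\ge\operatorname{tow}(d-2)$. Since $m=\Theta(n)$, the theorem follows. ∎

## 5 Consequences for Training

Let $\mathcal D$ consist of the $n^{O(1)}$ Boolean inputs of Hamming weight at most $k_0$, with labels $f(x)=\operatorname{sgn}F^*(x)$. Consider the logistic loss
$$\mathcal L(\theta)=\sum_{x\in\mathcal D}\ln\big(1+e^{-f(x)F_\theta(x)}\big).$$

**Corollary 10.** *In the setting of Theorem 1, $\inf\mathcal L=0$, and the following hold.*

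1. *Suppose the parameters are stored in a $B$-bit format whose numbers have magnitude at most $2^{2^B}$. If $B<\operatorname{tow}(\lfloor cn\rfloor-2)$, then every representable network has $\mathcal L\ge\ln2$.*
2. *Suppose $\sigma$ is $C^1$ and gradient flow starts with $\|\theta(0)\|\le\frac12\operatorname{tow}(\lfloor cn\rfloor)$. Then $\mathcal L(\theta(t))\ge\ln2$ for all $t<\operatorname{tow}(\lfloor cn\rfloor)^2/\big(4\mathcal L(\theta(0))\big)$.*

*Proof.* Scaling the teacher's output sends the loss to zero. A loss below $\ln2$ forces every sign to be correct, so Theorem 1 applies. This proves the first statement. For the second, the Cauchy–Schwarz inequality gives
$$\|\theta(t)-\theta(0)\|_2^2\le t\int_0^t\|\nabla\mathcal L\|_2^2\le t\,\mathcal L(\theta(0)).\qquad∎$$

## 6 Conclusion

Sigmoid networks with two or more hidden layers admit no elementary weight bound, even with Boolean inputs, a fixed number of neurons and no margin. The precision barrier that Wang et al. (2024) found for discontinuous targets thus also occurs on finite, realizable classification problems.

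Like the upper bound of Li et al. (2026), the theorem keeps the architecture fixed. It does not exclude a larger network that computes the same function with small weights. We have not estimated the constant $c$, and we prove no matching upper bound. For the logistic activation, a computable upper bound would follow from decidability of the real exponential field, which is known under Schanuel's conjecture (Macintyre and Wilkie, 1996). Whether a tower of height $O(n)$ always suffices remains open.
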